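# A Short Convergence Proof for Finite Element Approximations of Optimally Controlled Obstacle Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Gaevskaya, Hintermüller, Hoppe, and Löbhard stated that discrete C-stationary points of an optimally controlled obstacle problem converge, along a subsequence, to an almost C-stationary point. This note gives a short proof in their setting: the Laplacian on a planar polygon, an obstacle $\psi$ with $\Delta\psi\in L^2$, linear elements on shape regular meshes of vanishing size, and convergent discrete data. Their assumptions of boundedness and nestedness are not needed. The adjoint state of the limit is shown to vanish almost everywhere on the set where the slack variable is positive. The printed statement has the interior of the support of the slack variable here, and a counterexample shows that this version is false.

The identity behind the a priori bound also gives a short proof of their reliability estimate, with one consistency term weighted by the regularization parameter. A second counterexample shows that the weight cannot be omitted in general.

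**Keywords** A posteriori error analysis • C-stationarity • Finite elements • Obstacle problem • Optimal control • Superapproximation

**Mathematics Subject Classification.** Primary 65K15; Secondary 49M25; 65N30.

## 1 Introduction

The subject of this note is the finite element approximation of distributed control problems constrained by an obstacle problem. Since the control-to-state map is not differentiable, optimality is expressed through a hierarchy of stationarity concepts (cf., e.g., [9, 11, 16] in function space and [13] in finite dimensions). Limits of stationary points have been studied for smoothing methods in [14] and, under an additional uniform bound that yields strong stationarity, for finite element schemes in [1]. Goal oriented adaptivity is treated in [8].

The closest work is that of Gaevskaya, Hintermüller, Hoppe, and Löbhard [6] (see also [5]). Its first main result, [6, Theorem 4.2], is the convergence of discrete C-stationary points to an almost C-stationary point. The difficulty lies in transferring nodal complementarity conditions to the limit. For one multiplier, [6] uses positive and negative parts together with a result on supports from [5]. For the other, it compares the discrete and continuous inactive sets and exhausts the latter by unions of triangles. That comparison, [6, (4.7)], requires more than the almost everywhere convergence from which it is inferred.

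The proof below treats both multipliers at once and involves no discrete sets. Complementarity says that certain products vanish at the nodes, and this remains true after multiplication by a smooth function. The interpolation error of such a product is $O(h)$, so the products vanish in the limit, and one concludes by division. The interpolation estimate is the superapproximation property of Nitsche and Schatz [12] (cf. [3]), also called the discrete commutator property [2]. Product test functions already occur in [6], for a supplementary assertion. The division uses a classical regularity result of Lewy–Stampacchia type [10]. Both tools are proved here in a few lines. The a priori bound comes from one algebraic identity, which combines the usual energy tests with the cross tests familiar from optimal control (cf. [6, Lemma 5.4]).

The same identity yields the reliability estimate [6, Theorem 5.1] without auxiliary states. The efficiency estimate of [6], a standard bubble function argument, is not revisited.

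Neither of the two theorems holds exactly as printed, and each is proved with one correction. In the convergence theorem, the adjoint state vanishes a.e. in $\{\sigma>0\}$, where $\sigma$ is the slack variable, but not necessarily in $\operatorname{int}(\operatorname{supp}\sigma)$. In the reliability estimate, one signed consistency term carries the regularization parameter as a weight.

Sections 2 and 3 introduce the continuous and the discrete problem. The convergence theorem is proved in Sect. 4 and the reliability estimate in Sect. 5. Section 6 contains the two counterexamples, on which the proofs do not depend.

## 2 The Optimal Control Problem and Stationarity Concepts

### 2.1 Notations and Preliminaries

Let $\Omega\subset\mathbb R^2$ be a bounded polygonal Lipschitz domain. We write $(\cdot,\cdot)_{0,D}$, $\|\cdot\|_{k,D}$, and $|\cdot|_{k,D}$ for the $L^2(D)$ inner product and the $H^k(D)$ norm and seminorm, omitting $D=\Omega$. The space $V:=H_0^1(\Omega)$ is normed by $|\cdot|_1$, and $\langle\cdot,\cdot\rangle$ is its pairing with $V^*$. The positive cones are $V_+$ and $V_+^*$, and $A:=-\Delta:V\to V^*$. Constants hidden in $\lesssim$ depend only on $\Omega$, the shape regularity of the meshes, and a fixed parameter $\alpha>0$.

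Recall that the nonnegative functions in $C_c^\infty(\Omega)$ are dense in $V_+$ and that $C^2(\bar\Omega)$ is dense in $W^{1,4}(\Omega)$. The embeddings $W^{1,4}\subset L^\infty$ and $H^1\subset L^4$ give

$$|\varphi v|_1\lesssim\|\varphi\|_{W^{1,4}(\Omega)}\,|v|_1,\qquad \varphi\in W^{1,4}(\Omega),\ v\in V. \tag{2.1}$$

For $v,q\in V$ set $N(v,q)^2:=\alpha|v|_1^2+|q|_1^2+\|v\|_0^2+\alpha^{-1}\|q\|_0^2$. Then $N$ is an equivalent norm on $V\times V$ and, since the mixed terms cancel,

$$N(v,q)^2=\langle Av-\alpha^{-1}q,\ \alpha v-q\rangle+\langle Aq+v,\ v+q\rangle. \tag{2.2}$$

The following regularity result is classical (cf. [10]).

**Lemma 2.1.** *Let $z\in V$ and $\sigma\in V_+^*$ satisfy $z\le0$, $\langle\sigma,z\rangle=0$, and $F:=Az+\sigma\in L^2(\Omega)$. Then $\sigma\in L^2(\Omega)$ and $z\in W^{1,4}_{loc}(\Omega)\subset C(\Omega)$.*

*Proof.* For $w\in V_+$ and $n\in\mathbb N$ put $v:=(w+nz)^+$. Then $0\le v\le w$ and $0\le w-v\le-nz$. Hence $\langle\sigma,w-v\rangle=0$, and

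$$\langle\sigma,w\rangle=(F,v)_0-\int_{\{v>0\}}\nabla z\cdot(\nabla w+n\nabla z)\,dx\le\|F\|_0\|w\|_0+\frac{|w|_1^2}{4n}.$$

Letting $n\to\infty$, we get $|\langle\sigma,w\rangle|\le\langle\sigma,|w|\rangle\le\|F\|_0\|w\|_0$ for every $w\in V$. Thus $\sigma$ and $\Delta z$ belong to $L^2(\Omega)$. Interior regularity for the Laplacian [7, Theorem 8.8] gives $z\in H^2_{loc}(\Omega)\subset W^{1,4}_{loc}(\Omega)$. $\square$

### 2.2 The Optimal Control Problem

For $f,y^d,u^d\in L^2(\Omega)$ and $\psi\in V$, the problem is to minimize

$$J(y,u):=\tfrac12\|y-y^d\|_0^2+\tfrac\alpha2\|u-u^d\|_0^2$$

over all $(y,\sigma,u)\in V\times V^*\times L^2(\Omega)$ satisfying the obstacle problem in complementarity form,

$$Ay=f+u-\sigma,\qquad y\le\psi,\qquad\sigma\in V_+^*,\qquad\langle\sigma,y-\psi\rangle=0. \tag{2.3}$$

If $\Delta\psi\in L^2(\Omega)$, Lemma 2.1 applies to $z=y-\psi$, so that $\sigma\in L^2(\Omega)$.

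The *inactive set* $\mathcal I$ is the union of all open sets on which $\psi-y$ has a positive essential infimum. The space $V_{\mathcal I,0}$ consists of the zero extensions of functions in $H_0^1(\mathcal I)$. It is the closure of $C_c^\infty(\mathcal I)$ in $V$.

### 2.3 Stationarity Concepts

**Definition 2.2.** A solution $(y,\sigma,u)$ of (2.3) with $\sigma\in L^2(\Omega)$ is *almost C-stationary* if there is a pair $(p,\mu)\in V\times V^*$ with

$$Ap=y^d-y-\mu,\qquad p=\alpha(u-u^d), \tag{2.4a}$$

$$\langle\mu,p\rangle\ge0, \tag{2.4b}$$

$$\langle\mu,y-\psi\rangle=0, \tag{2.4c}$$

$$p=0\quad\text{a.e. in }\{\sigma>0\}, \tag{2.4d}$$

$$\langle\mu,v\rangle=0,\quad v\in V_{\mathcal I,0}. \tag{2.4e}$$

*Remark 2.3.* Condition (2.4d) has the form used in [9], where the concept was introduced. It is equivalent to the relation $\langle\sigma,p^+\rangle=\langle\sigma,p^-\rangle=0$ in [6, (4.5)]. Definition 2.12 of [6] requires instead that $p=0$ a.e. in $\mathcal C:=\operatorname{int}(\operatorname{supp}\sigma)$.

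This variant follows from (2.4d) if $\sigma>0$ a.e. in $\mathcal C$. It also follows if $p$ is continuous in $\mathcal C$, because the zeros of $p$ are then dense in $\mathcal C$. In general it fails for limits of discrete stationary points (Example 6.1).

## 3 Finite Element Approximation

Let $\{\mathcal T_h\}$ be a shape regular sequence of conforming triangulations of $\Omega$, with element diameters $h_T$ and $h:=\max_Th_T$. Let $S_h$ be the space of continuous piecewise linear functions and $V_h:=S_h\cap V$. We denote the set of interior nodes by $\mathcal N_h$, the nodal basis functions by $\phi_a$, and nodal interpolation by $I_h$. The standard estimate $|w-I_hw|_{1,T}\lesssim h_T|w|_{2,T}$ (cf. [4]) has the following well-known consequence [12].

**Lemma 3.1.** *For $\varphi\in C^2(\bar\Omega)$ and $v_h\in V_h$,*

$$|\varphi v_h-I_h(\varphi v_h)|_1\lesssim h\,\|\varphi\|_{C^2(\bar\Omega)}\,|v_h|_1.$$

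*Proof.* The second derivatives of $v_h$ vanish on each $T\in\mathcal T_h$, so $|\varphi v_h|_{2,T}\lesssim\|\varphi\|_{C^2(\bar\Omega)}\|v_h\|_{1,T}$. Insert this into the interpolation estimate, square, and sum over $T$. $\square$

### 3.1 The Discrete Optimal Control Problem

Let $\psi_h\in V_h$ and $u_h^d\in S_h$ approximate $\psi$ and $u^d$. For $(y_h,u_h)\in V_h\times S_h$ put

$$z_h:=y_h-\psi_h,\qquad\hat\sigma_h:=f+u_h-Ay_h\in V^*,\qquad\sigma_h(a):=\langle\hat\sigma_h,\phi_a\rangle. \tag{3.1}$$

The discrete problem is to minimize $J(y_h,u_h)$, with $u_h^d$ in place of $u^d$, subject to

$$z_h(a)\le0,\qquad\sigma_h(a)\ge0,\qquad\sigma_h(a)z_h(a)=0,\qquad a\in\mathcal N_h. \tag{3.2}$$

Replacing $f$ and $y^d$ by their $L^2$-projections onto $S_h$, as in [6], changes neither the constraints nor the minimizers.

### 3.2 Discrete Stationarity Concepts

For $p_h\in V_h$ put

$$\hat\mu_h:=y^d-y_h-Ap_h\in V^*,\qquad\mu_h(a):=\langle\hat\mu_h,\phi_a\rangle. \tag{3.3}$$

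The numbers $\sigma_h(a)$ and $\mu_h(a)$ are the coefficients of the discrete multipliers of [6], and $\hat\sigma_h,\hat\mu_h$ are the extensions defined in [6, (3.25)].

**Definition 3.2.** A triple $(y_h,\sigma_h,u_h)$ satisfying (3.2) is a *discrete C-stationary point* if $p_h:=\alpha(u_h-u_h^d)$ belongs to $V_h$ and

$$\sigma_h(a)p_h(a)=0,\qquad\mu_h(a)z_h(a)=0,\qquad\mu_h(a)p_h(a)\ge0,\qquad a\in\mathcal N_h. \tag{3.4}$$

These are the conditions of [13] and [6, Definition 3.4] at the strongly active, inactive, and biactive nodes, written as products. Summation over the nodes gives

$$\langle\hat\sigma_h,z_h\rangle=\langle\hat\sigma_h,p_h\rangle=\langle\hat\mu_h,z_h\rangle=0,\qquad\langle\hat\mu_h,p_h\rangle\ge0. \tag{3.5}$$

## 4 Convergence Analysis of the Finite Element Approximation

We make two assumptions:

- **(A₁)** $h\to0$, $\psi_h\to\psi$ in $V$, and $u_h^d\to u^d$ in $L^2(\Omega)$.
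- **(A₂)** $\Delta\psi\in L^2(\Omega)$.

*Remark 4.1.* This covers the setting of [6, Theorem 4.2]. There, (A₂) is assumed, the obstacle is normalized to zero, and $u_h^d$ is an interpolant converging to $u^d$. The limit density of $\{V_h\}$ in $V$ assumed there forces $h\to0$. Otherwise, by shape regularity, some fixed disc would lie inside a single triangle of infinitely many meshes, and every $v\in V$ would be affine on that disc. The remaining hypotheses of [6], namely nestedness, limit density of $\{S_h\}$, and boundedness or global optimality of the discrete points, will not be used.

**Theorem 4.2.** *Assume* (A₁) *and* (A₂)*, and let $(y_h,\sigma_h,u_h)$ be discrete C-stationary points. Then there is an almost C-stationary point $(y,\sigma,u)$ in the sense of Definition 2.2, with associated pair $(p,\mu)$, such that along a subsequence*

$$y_h\to y\ \text{ in }V,\qquad\hat\sigma_h\to\sigma\ \text{ in }V^*,\qquad p_h\rightharpoonup p\ \text{ in }V,\qquad\hat\mu_h\rightharpoonup^*\mu\ \text{ in }V^*,$$

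*and $(y_h,u_h,p_h)\to(y,u,p)$ in $L^2(\Omega)^3$. Moreover,*

$$\langle\sigma,\varphi p\rangle=\langle\mu,\varphi(y-\psi)\rangle=0\qquad\text{for all }\varphi\in W^{1,4}(\Omega), \tag{4.1}$$

*and in particular for all $\varphi\in C^1(\bar\Omega)$.*

*Proof. Step 1: compactness.* Put $g_h:=f+u_h^d-A\psi_h$ and $k_h:=y^d-\psi_h$, which are bounded in $V^*$. By (3.1) and (3.3),

$$Az_h-\alpha^{-1}p_h=g_h-\hat\sigma_h,\qquad Ap_h+z_h=k_h-\hat\mu_h.$$

Hence (2.2) and (3.5) give

$$N(z_h,p_h)^2\le\langle g_h,\alpha z_h-p_h\rangle+\langle k_h,z_h+p_h\rangle\le C\,N(z_h,p_h)$$

with $C$ independent of $h$. Along a subsequence, $(z_h,p_h)$ therefore converges to some $(z,p)$, weakly in $V^2$ and strongly in $L^2(\Omega)^2$. Define

$$y:=z+\psi,\qquad u:=u^d+\alpha^{-1}p,\qquad\sigma:=f+u-Ay,\qquad\mu:=y^d-y-Ap.$$

Then the state equation and (2.4a) hold, $(y_h,u_h)\to(y,u)$ in $L^2(\Omega)^2$, and $\hat\sigma_h\rightharpoonup^*\sigma$, $\hat\mu_h\rightharpoonup^*\mu$ in $V^*$.

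*Step 2: signs and strong convergence.* Clearly $z\le0$. For $0\le\varphi\in C_c^\infty(\Omega)$ we have $\langle\sigma,\varphi\rangle=\lim\langle\hat\sigma_h,I_h\varphi\rangle\ge0$, so $\sigma\in V_+^*$. By (3.5),

$$|z_h|_1^2=\langle f+u_h-A\psi_h,z_h\rangle\ \to\ \langle f+u-A\psi,z\rangle=|z|_1^2+\langle\sigma,z\rangle\le|z|_1^2.$$

Since $z_h\rightharpoonup z$, this forces $\langle\sigma,z\rangle=0$ and $z_h\to z$ in $V$. Thus (2.3) holds, $y_h\to y$ in $V$, and $\hat\sigma_h\to\sigma$ in $V^*$. Again by (3.5), $|p_h|_1^2\le(y^d-y_h,p_h)_0$. Weak lower semicontinuity yields $|p|_1^2\le(y^d-y,p)_0$, which is (2.4b).

*Step 3: products.* Let $\varphi\in C^2(\bar\Omega)$. Multiplying the two equations in (3.4) by $\varphi(a)$ and summing over $a$, we obtain

$$\langle\hat\sigma_h,I_h(\varphi p_h)\rangle=0,\qquad\langle\hat\mu_h,I_h(\varphi z_h)\rangle=0.$$

By Lemma 3.1, $I_h(\varphi p_h)\rightharpoonup\varphi p$ and $I_h(\varphi z_h)\to\varphi z$ in $V$. In each pairing one factor converges strongly and the other weakly, so $\langle\sigma,\varphi p\rangle=\langle\mu,\varphi z\rangle=0$. Density and (2.1) give (4.1). The choice $\varphi=1$ gives (2.4c).

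*Step 4: division.* By (A₂) and Lemma 2.1, $\sigma\in L^2(\Omega)$ and $z\in W^{1,4}_{loc}(\Omega)$. So (4.1) says that the integrable function $\sigma p$ vanishes, which is (2.4d).

Let $v\in C_c^\infty(\mathcal I)$. The continuous function $z$ is bounded away from zero near $\operatorname{supp}v$. Hence $\varphi:=v/z$, extended by zero, lies in $W^{1,4}(\Omega)$, and (4.1) gives $\langle\mu,v\rangle=0$. By density, (2.4e) follows. $\square$

## 5 A Posteriori Error Control

In this section (A₁) and (A₂) are not assumed. Let $(y,\sigma,u,p,\mu)$ satisfy (2.3) and (2.4a). Let the discrete quantities satisfy Definition 3.2, where the inequality in (3.4) may be omitted. We set $e_y:=y-y_h$, $e_p:=p-p_h$, $e_u:=u-u_h$, and

$$|||e_h|||^2:=\|e_y\|_1^2+\|e_p\|_1^2+\|e_u\|_0^2.$$

### 5.1 Components of the Reliability Estimate

A *cell* $S$ is a triangle $T$ or an interior edge $E$. Its weight is $w_T:=h_T^2$ or $w_E:=h_E$, the length of $E$. With $[\partial_\nu\,\cdot\,]_E$ denoting the sum of the two outer normal derivatives on $E$, the residuals are

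$$R_T^{(1)}:=f+u_h,\quad R_E^{(1)}:=-[\partial_\nu y_h]_E,\qquad R_T^{(2)}:=y^d-y_h,\quad R_E^{(2)}:=-[\partial_\nu p_h]_E.$$

Write $\hat\lambda^{(1)}:=\hat\sigma_h$ and $\hat\lambda^{(2)}:=\hat\mu_h$. Green's formula gives

$$\langle\hat\lambda^{(i)},v\rangle=\sum_S(R_S^{(i)},v)_{0,S},\qquad v\in V. \tag{5.1}$$

Let $D^{(1)}:=\{a\in\mathcal N_h:\sigma_h(a)>0\}$ and $D^{(2)}:=\{a\in\mathcal N_h:z_h(a)=0\}$. Then $\langle\hat\lambda^{(i)},\phi_a\rangle=0$ for $a\in\mathcal N_h\setminus D^{(i)}$. Let $\mathcal S^{(i)}$ be any set of cells that contains all cells with a vertex in $\mathcal N_h\setminus D^{(i)}$. The choice in [6], namely the cells of the discrete zero set for $i=1$ and of the discrete inactive set for $i=2$, has this property. The estimator and the data oscillation are

$$\eta_h^2:=\sum_{i=1}^2\sum_{S\in\mathcal S^{(i)}}w_S\|R_S^{(i)}\|_{0,S}^2,\qquad\operatorname{osc}_h:=\|u^d-u_h^d\|_0.$$

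The Scott–Zhang operator $P_h:V\to V_h$ [15] satisfies

$$\sum_Sw_S^{-1}\|v-P_hv\|_{0,S}^2\lesssim|v|_1^2,\qquad v\in V. \tag{5.2}$$

With $P_h^{(i)}v:=\sum_{a\in D^{(i)}}(P_hv)(a)\phi_a$, define $\tilde\sigma_h:=\tilde\lambda^{(1)}$ and $\tilde\mu_h:=\tilde\lambda^{(2)}$ by

$$\langle\tilde\lambda^{(i)},v\rangle:=\sum_{S\notin\mathcal S^{(i)}}(R_S^{(i)},v)_{0,S}+\sum_{S\in\mathcal S^{(i)}}(R_S^{(i)},P_h^{(i)}v)_{0,S}. \tag{5.3}$$

These are the extensions of [6, (3.26)], where the first two sums in (3.26a) are read over the strongly active cells, as [6, Proposition 3.9 and (3.29a)] require. The consistency error is

$$e_h^c:=\langle\tilde\sigma_h-\sigma,\ \alpha e_y-e_p\rangle+\langle\tilde\mu_h-\mu,\ e_y+e_p\rangle. \tag{5.4}$$

It consists of the four terms in [6, (5.6)], with the first multiplied by $\alpha$. The two definitions agree for $\alpha=1$.

### 5.2 Reliability of the Error Estimator

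Since $e_h^c$ may be negative, we display its constant separately.

**Theorem 5.1.** *Under the assumptions of this section there are $C_1,C_2>0$, depending only on $\Omega$, $\alpha$, and the shape regularity, such that*

$$|||e_h|||^2\le C_1\big(\eta_h^2+\operatorname{osc}_h^2\big)+C_2\,e_h^c.$$

The proof rests on an exact formula for the difference between the two extensions.

**Lemma 5.2.** *The functionals $r^{(i)}:=\hat\lambda^{(i)}-\tilde\lambda^{(i)}$ satisfy*

$$\langle r^{(i)},v\rangle=\sum_{S\in\mathcal S^{(i)}}(R_S^{(i)},v-P_hv)_{0,S},\quad v\in V,\qquad\text{and}\qquad\|r^{(i)}\|_{V^*}\lesssim\eta_h.$$

*Proof.* Subtracting (5.3) from (5.1) gives the formula with $P_h^{(i)}v$ in place of $P_hv$. The difference $d_h:=P_hv-P_h^{(i)}v$ is a combination of the $\phi_a$ with $a\in\mathcal N_h\setminus D^{(i)}$. It therefore vanishes on all cells outside $\mathcal S^{(i)}$, and

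$$\sum_{S\in\mathcal S^{(i)}}(R_S^{(i)},d_h)_{0,S}=\langle\hat\lambda^{(i)},d_h\rangle=0.$$

This proves the formula. The bound follows from (5.2) and the Cauchy–Schwarz inequality. $\square$

*Proof of Theorem 5.1.* Put $d:=u^d-u_h^d$, so that $e_u=\alpha^{-1}e_p+d$. Subtracting the discrete equations from the continuous ones gives

$$Ae_y-\alpha^{-1}e_p=(\tilde\sigma_h-\sigma)+r^{(1)}+d,\qquad Ae_p+e_y=(\tilde\mu_h-\mu)+r^{(2)}.$$

By (2.2) and Lemma 5.2, $N:=N(e_y,e_p)$ satisfies

$$N^2=e_h^c+\langle r^{(1)}+d,\alpha e_y-e_p\rangle+\langle r^{(2)},e_y+e_p\rangle\le e_h^c+C(\eta_h+\operatorname{osc}_h)N.$$

Hence $N^2\le2e_h^c+C^2(\eta_h+\operatorname{osc}_h)^2$. Since $|||e_h|||^2\lesssim N^2+\operatorname{osc}_h^2$, the assertion follows. $\square$

## 6 Counterexamples

In both examples $\psi=\psi_h=0$ and $u^d=u_h^d=0$, and the meshes are obtained by uniform refinement.

**Example 6.1.** *In Theorem 4.2, the set $\{\sigma>0\}$ of (2.4d) cannot be replaced by $\operatorname{int}(\operatorname{supp}\sigma)$, even for discrete global minimizers.* The example exploits the difference between the topological support and the fine support used in [16].

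*The data.* Fix a nonzero $v_0\in C_c^\infty(\Omega)$ with $0\le v_0\le1$, and a dense sequence $(x_j)$ in $\Omega$. Let $0<r_j<\operatorname{dist}(x_j,\partial\Omega)$, and let $\theta_j$ be the truncation of $\varepsilon_j\log(r_j/|x-x_j|)$ to $[0,1]$. Then $\theta_j\in V_+$, $|\theta_j|_1^2=2\pi\varepsilon_j$, and $\theta_j=1$ on an open disc $B_j$ about $x_j$.

Choose the $\varepsilon_j>0$ so small that $v_1:=v_0-\sum_j\theta_j$ converges in $V$ and has positive integral. The set $G:=\bigcup_jB_j$ is open and dense in $\Omega$, and $v_1$ lies in the closed convex cone

$$K:=\{v\in V: v\le0\text{ a.e. in }G\}.$$

Let $w$ be the unique minimizer of $\frac12|v|_1^2-(1,v)_0$ over $K$. Compare $w$ with $tv_1$, with $w^+$, and with $w-tv$, where $v\in V_+$ and $t>0$ is small. This shows

$$w\ne0,\qquad w\ge0,\qquad w=0\text{ a.e. in }G,\qquad1-Aw\in V_+^*.$$

We take $\alpha=1$, $y^d=1$, and $f=\chi_G-w$.

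*The continuous problem.* The triple $(0,\chi_G,w)$ satisfies (2.3). Every solution of (2.3) has $u-w=Ay+\sigma-\chi_G$, and hence

$$J(y,u)-J(0,w)=\tfrac12\|y\|_0^2+\tfrac12\|u-w\|_0^2+\langle1-Aw,-y\rangle+\langle\sigma,w\rangle.$$

All four terms are nonnegative, so $(0,\chi_G,w)$ is the unique minimizer.

*The discrete problems.* Let $w_h$ be the $L^2$-projection of $w$ onto $V_h$. The pair $(0,w_h)$ satisfies (3.2). Since the feasible set is closed and $J$ is coercive, a discrete global minimizer $(y_h,u_h)$ exists, and

$$J(y_h,u_h)\le J(0,w_h)\le J(0,w).$$

It is known that such a minimizer is stationary (cf. [1, Theorem 4.1]), and the verification is short. Projecting $u_h$ onto $V_h$ preserves (3.2), so minimality gives $p_h=u_h\in V_h$. The numbers $y_h(a)$ and $\sigma_h(a)$ are affine coordinates on $V_h\times V_h$. By (3.1) and (3.3), the corresponding partial derivatives of $J$ are $-\mu_h(a)$ and $p_h(a)$. Varying one coordinate at a time within (3.2) gives $\mu_h(a)=0$ if $y_h(a)<0$, $p_h(a)=0$ if $\sigma_h(a)>0$, and $\mu_h(a),p_h(a)\ge0$ otherwise. Thus (3.4) holds, and so do all hypotheses of [6, Theorem 4.2].

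Every limit as in Theorem 4.2 satisfies (2.3) and $J(y,u)\le J(0,w)$. Therefore $\sigma=\chi_G$ and $p=w\neq0$, although $\operatorname{int}(\operatorname{supp}\sigma)=\Omega$. The step of [6] that fails for this pair is its Corollary 2.9.

**Example 6.2.** *For small $\alpha$, Theorem 5.1 is false without the factor $\alpha$ in (5.4).* Let $\phi>0$ be the first Dirichlet eigenfunction of $A$, with eigenvalue $\lambda$ and $\|\phi\|_0=1$. Choose

$$\alpha^{-1}>5\lambda+6,\qquad f=(\alpha^{-1}-2\lambda)\phi,\qquad y^d=-(\lambda+2)\phi.$$

Then $y=-2\phi$, $p=-\phi$, $u=-\alpha^{-1}\phi$, and $\sigma=\mu=0$ satisfy (2.3) and (2.4). Since $f>0$, the choice $y_h=u_h=p_h=0$ is discrete C-stationary, with $\hat\sigma_h=f$ and $\hat\mu_h=y^d$.

Here $\operatorname{osc}_h=0$, and $\eta_h=O(h)$ because all edge residuals vanish. By Lemma 5.2, $\tilde\sigma_h\to f$ and $\tilde\mu_h\to y^d$ in $V^*$. The unweighted consistency error of [6, (5.6)] thus tends to

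$$(f,y-p)_0+(y^d,y+p)_0=5\lambda+6-\alpha^{-1}<0.$$

Consequently the right-hand side of the unweighted estimate [6, (5.14)] is negative for small $h$.

## References

[1] A. Ahmad Ali, K. Deckelnick, M. Hinze, Global minima for optimal control of the obstacle problem. ESAIM Control Optim. Calc. Var. **26**, 64 (2020); arXiv:1810.08556

[2] S. Bertoluzza, The discrete commutator property of approximation spaces. C. R. Acad. Sci. Paris Sér. I Math. **329**, 1097–1102 (1999)

[3] S.C. Brenner, A general superapproximation result. arXiv:2008.04689 (2020)

[4] S.C. Brenner, L.R. Scott, *The Mathematical Theory of Finite Element Methods*, 3rd edn. (Springer, New York, 2008)

[5] A. Gaevskaya, Adaptive finite elements for optimally controlled elliptic variational inequalities of obstacle type, Ph.D. thesis, University of Augsburg, 2013

[6] A. Gaevskaya, M. Hintermüller, R.H.W. Hoppe, C. Löbhard, Adaptive finite elements for optimally controlled elliptic variational inequalities of obstacle type, in *Optimization with PDE Constraints*, ed. by R.H.W. Hoppe (Springer, Cham, 2014), pp. 95–150

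[7] D. Gilbarg, N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order* (Springer, Berlin, 2001)

[8] M. Hintermüller, R.H.W. Hoppe, C. Löbhard, Dual-weighted goal-oriented adaptive finite elements for optimal control of elliptic variational inequalities. ESAIM Control Optim. Calc. Var. **20**, 524–546 (2014)

[9] M. Hintermüller, I. Kopacka, Mathematical programs with complementarity constraints in function space: C- and strong stationarity and a path-following algorithm. SIAM J. Optim. **20**, 868–902 (2009)

[10] H. Lewy, G. Stampacchia, On the smoothness of superharmonics which solve a minimum problem. J. Analyse Math. **23**, 227–236 (1970)

[11] F. Mignot, J.P. Puel, Optimal control in some variational inequalities. SIAM J. Control Optim. **22**, 466–476 (1984)

[12] J.A. Nitsche, A.H. Schatz, Interior estimates for Ritz–Galerkin methods. Math. Comput. **28**, 937–958 (1974)

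[13] H. Scheel, S. Scholtes, Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. Math. Oper. Res. **25**, 1–22 (2000)

[14] A. Schiela, D. Wachsmuth, Convergence analysis of smoothing methods for optimal control of stationary variational inequalities. ZIB-Report 11-23, Zuse Institute Berlin, 2011

[15] L.R. Scott, S. Zhang, Finite element interpolation of nonsmooth functions satisfying boundary conditions. Math. Comput. **54**, 483–493 (1990)

[16] G. Wachsmuth, Strong stationarity for optimal control of the obstacle problem with control constraints. SIAM J. Optim. **24**, 1914–1932 (2014)
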